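# Optimal Regret and Movement for Online Decision Problems from an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Vempala showed that an offline optimization oracle suffices to solve any additive online decision problem with $O(\sqrt T)$ regret while seldom changing decisions. Their bounds can be far from optimal in the size of the problem. Regularized algorithms repair the regret, but they keep only a fractional point stable, not the decisions actually used. We show that the perturbed leader achieves both goals once its totals are shifted by a suitable correction.

Given an efficiently computable regularizer, our algorithm has at most $1+\epsilon$ times its regret bound. Its decisions travel an expected distance $O(w\sqrt{T/\epsilon})$, where $w$ is the Gaussian width of the decision set. It runs in polynomial time, sees the decision set only through the oracle, and makes a number of oracle calls that grows as $\sqrt T\log T$. Suppose decisions are subsets of at most $m$ out of $n$ elements, and each changed element costs 1. Then regret plus movement is $O(m^{5/4}\sqrt{T\log(1+n/m)})$. This improves the exponent $3/2$ of earlier perturbed leaders, and it is optimal even with unlimited computation.

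## 1 Introduction

Kalai and Vempala [13], following Hannan [12], solve an online decision problem by adding noise to the past totals and calling an offline optimizer. With their parameters $D,R,A$ (the $L_1$ diameter of the decisions, the range of the costs, and the $L_1$ norm of a state), the regret is $2\sqrt{DRAT}$. Their lazy version, FLL, recomputes its decision only $\sqrt{DAT/R}$ times in expectation. We keep the oracle and the laziness, and we improve both the regret and the amount by which the decisions move. Two examples show what is gained.

**Online matching.** A graph has $2m$ nodes and $n$ edges. Each period we pick a perfect matching, and then edge costs in $[0,1]$ are revealed. We also pay 1 for every edge we add or remove.

On a dense graph, FLL is guaranteed to come within $O(m^2\sqrt T)$ of the best fixed matching. Later perturbed leaders reach about $m^{3/2}\sqrt T$. In idealized form, our algorithm is the following.

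- Follow the corrected matching:
  1. Once, at the start, draw a Gaussian number $p[e]$ for each edge $e$.
  2. On each period, use the cheapest matching for the weights $s[e]+p[e]+\frac1\eta\ln x[e]$. Here $s[e]$ is the total cost of $e$ so far, and $x[e]$ is the probability, over $p$, that this very rule uses $e$.

The last term is a toll on popular edges. The rule refers to itself, but the tolls solve a convex program. The efficient version in Section 2.3 gives
$$E[\text{cost, including changes}]\le(\text{cost of best matching})+O\big(m^{5/4}\sqrt{T\log m}\big).$$
It needs only a minimum-weight matching routine. It never counts or samples matchings, as exponential weights would.

**Online shortest path.** Take an acyclic graph with $n$ edges in which paths have at most $m$ edges, and let $\ell=\ln(1+n/m)$. FLL guarantees regret $O(m\sqrt{nT})$ with $\sqrt{2nT}$ recomputations, and so $O(m\sqrt{nT})$ edge changes. With the same bound on recomputations, we get regret $3m\sqrt{\ell T}$ and $10m^{3/2}\sqrt{\ell T}$ edge changes.

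### 1.1 Generalization

Neither example uses anything about graphs. Theorem 1 applies to any additive problem, given its oracle and a potential function of the kind used to analyze regularized algorithms. The potential determines the regret, and the Gaussian width determines the movement. Theorem 2 gives a $(1+\epsilon)$-competitive version, and Theorem 3 shows that nothing is lost for the sake of efficiency.

Earlier work is easiest to compare on subsets of size at most $m$.

- *Perturbed leaders.* The best known general regret is of order $m^{3/2}\sqrt{T\log n}$, even when movement is free [6, 16]. Cohen and Hazan [6] show that a large class of independent perturbations cannot be optimal. Devroye, Lugosi and Neu [7] bound the number of switches of a perturbed leader, and Altschuler and Talwar [3] give high-probability versions.
- *Exponential weights.* The shrinking dartboard [10] gives regret plus movement $O(m^{3/2}\sqrt{\ell T})$. It must sample from a distribution on all decisions.
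- *Regularized leaders.* Component Hedge and mirror descent have the optimal regret $O(m\sqrt{\ell T})$ [14, 4]. They decompose a fractional point anew each period, with no general bound on how far the sampled decision moves.
- *Lazy convex optimization.* Sherman and Koren [19] perturb the input of a regularized leader, and [2] improves their tradeoff. This approach leads to about $\sqrt{nT}$ switches, each of which may replace the entire decision.

A charge per changed element has also been studied under bandit feedback [8]. We know of no earlier polynomial-time algorithm that has optimal regret and optimal movement given only the oracle.

Several of our tools are borrowed. Treating perturbation and regularization as two ways to smooth one function is due to Abernethy et al. [1]. Lemma 1 is a relative of the isolation lemma [15] and of the stability arguments in [20]. The reflection coupling is standard [5], and it plays the role of the sign flip in FLL\* of [13]. Recovering a mixture of oracle answers from a cutting-plane run comes from [11, 17]. What we add is the correction, the resulting bound on movement, and a way to compute the correction from a fixed sample without biasing the cost.

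## 2 Algorithms

We first set up the model and describe an idealized algorithm. We then make it efficient and lazy, and finally give a competitive version. The proofs are in the appendix.

### 2.1 The model

The decisions form a compact set $\mathcal D\subset\mathbb R^n$, and the states form a set $S\subset\mathbb R^n$. On period $t$ we choose $d_t\in\mathcal D$, see $s_t\in S$, and pay $d_t\cdot s_t$. The state sequence is fixed in advance, as it is for FLL. An oracle returns $M(s)\in\arg\min_{d\in\mathcal D}d\cdot s$ for any $s\in\mathbb R^n$. Writing $s_{1:t}=s_1+\dots+s_t$,
$$\text{regret}=\sum_{t=1}^T d_t\cdot s_t-M(s_{1:T})\cdot s_{1:T}.$$
We assume exact real arithmetic and exact Gaussian samples.

It is convenient to change signs so that all functions are convex. Put
$$y_t=-s_{1:t},\qquad h(y)=\max_{d\in\mathcal D}d\cdot y,\qquad X(y)=M(-y).$$
Thus $X(y)\cdot y=h(y)$, and the best cost in hindsight is $-h(y_T)$. Let $|\cdot|$ be the Euclidean norm, and let $Z$ be a standard Gaussian vector. We are given positive numbers $G$ and $w$ with
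$$|s|\le G\ \text{ for all } s\in S,\qquad E[h(Z)]\le w .$$

A **$(\Delta,c)$-potential**, for $\Delta,c>0$, is a convex, differentiable, $r$-Lipschitz function $\Psi$ on $\mathbb R^n$ such that $\Psi\ge h$, $\Psi(0)\le\Delta$, and
$$\Psi(y+\xi s)\le\Psi(y)+\xi\,\nabla\Psi(y)\cdot s+\tfrac c2\xi^2\qquad(y\in\mathbb R^n,\ s\in S,\ \xi\in\mathbb R).\tag{1}$$
This is the usual certificate that a regularized leader has regret at most $\Delta+cT/2$; see [1]. The conditions force $|d|\le r$ on $\mathcal D$. We do not require $\nabla\Psi$ to lie in the convex hull of $\mathcal D$, so $\Psi$ can be an explicit function that ignores the structure of the problem.

Our main example is a **0/1 problem**. Here $S=[0,1]^n$, and $\mathcal D\subset\{0,1\}^n$ consists of vectors with at most $m\le n$ ones. With $\ell=\ln(1+n/m)$ and any $\eta>0$, we check in Section A.4 that
$$\Psi(y)=\frac m\eta\ln\Big(1+\frac1m\sum_{i=1}^n e^{\eta y_i}\Big)\tag{2}$$
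is a potential, and that we may take
$$\Delta=m\ell/\eta,\quad c=m\eta,\quad r=m,\quad G=\sqrt n,\quad w=m\sqrt{2\ell}.\tag{3}$$

### 2.2 Follow the corrected leader

Fix $\sigma,\mu>0$. Define
$$\Phi(\theta)=E[h(\theta+\sigma Z)],\qquad \Psi_\mu(y)=\Psi(y)+\tfrac\mu2|y|^2 .$$
The function $\Phi$ is convex and smooth, with $\nabla\Phi(\theta)=E[X(\theta+\sigma Z)]$. The function $\Psi_\mu$ satisfies (1) with $c'=c+\mu G^2$ in place of $c$. Let
$$\theta(y)=\arg\min_\theta\ \big\{\Phi(\theta)+\Psi_\mu(y-\theta)\big\}.\tag{4}$$
The idealized algorithm draws $Z$ once and uses $X(\theta(y_{t-1})+\sigma Z)$ on period $t$. This is the perturbed leader with the correction $\theta(y)-y$ added to its totals.

Its movement is controlled by the following fact: under Gaussian noise, a decision that is nearly as good as the leader is, on average, near the leader.

**Lemma 1.** *Fix $\theta$ and let $z=\theta+\sigma Z$. Let $d$ be a random element of $\mathcal D$, which may depend on $Z$ in any way. If $E[h(z)-d\cdot z]\le\alpha$, then*
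$$E|d-X(z)|\le\sqrt{2\pi w\alpha/\sigma}.$$

The correction ensures that yesterday's leader is nearly as good as today's.

**Lemma 2.** *If $g'-g=\xi s$ with $s\in S$ and $\xi\in\mathbb R$, then*
$$E\big|X(\theta(g')+\sigma Z)-X(\theta(g)+\sigma Z)\big|\le|\xi|\sqrt{\pi wc'/\sigma}.$$

### 2.3 Follow the lazy corrected leader

Two obstacles remain. First, $\Phi$ can only be estimated, and an error in the estimate could bias the cost of every period. We avoid this by replacing $\Phi$ with an average over $J$ fixed perturbations and *using one of those same perturbations* to make our decision. The number $J$ will not grow with $T$.

Second, we do not want to solve (4) on every period. So we replace $y_t$ by a noisy copy $g_t$ that rarely moves, and that moves only parallel to $s_t$.

For $0<\epsilon\le1$ set
$$\sigma=\frac{\epsilon\Delta}{\sqrt2\,w},\qquad \mu=\frac{\epsilon c}{2G^2},\qquad \delta=\min\Big\{\frac{\epsilon^2c}{48},\frac{c\sigma^2}{2G^2}\Big\},\qquad J=\Big\lceil\frac{r^2G^2}{\mu c\sigma^2}\Big\rceil .$$
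Let $\varphi_t$ be the density of $y_t+\sigma Z$. Given vectors $Z_1,\dots,Z_J$, define
$$f_g(\theta)=\frac1J\sum_{j=1}^J h(\theta+\sigma Z_j)+\Psi_\mu(g-\theta),\qquad F(g)=\min_\theta f_g(\theta),$$
and let $Q_g$ be the box $\{\theta:|\theta-g|_\infty\le 2r/\mu+G\}$.

- **FCL**($\epsilon$):
  1. Once, at the start, independently draw standard Gaussian vectors $Z_1,\dots,Z_J$, a uniform index $j^*\in\{1,\dots,J\}$, and $g_0$ with density $\varphi_0$.
  2. On period $t$, if $t>1$ and $g_{t-1}=g_{t-2}$, repeat the last decision. Otherwise the period is *active*. Put $g=g_{t-1}$, and find points $\theta_k$ and probabilities $p_k$ such that the vectors $v_j=\sum_kp_kX(\theta_k+\sigma Z_j)$ satisfy
  $$\frac1J\sum_{j=1}^J v_j\cdot(\theta+\sigma Z_j)+\Psi_\mu(g-\theta)\ \ge\ F(g)-\delta\quad\text{for all }\theta\in Q_g.\tag{5}$$
  Draw $k$ with probability $p_k$, and use $X(\theta_k+\sigma Z_{j^*})$.
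  3. After seeing $s_t$, set $g_t=g_{t-1}$ with probability $\min\{1,\varphi_t(g_{t-1})/\varphi_{t-1}(g_{t-1})\}$. Otherwise, let $g_t$ be the reflection of $g_{t-1}$ in the hyperplane that bisects $y_{t-1}$ and $y_t$.

Below, $\tilde O$ hides a factor logarithmic in $n$ and the parameters.

**Lemma 3.** *The point $g_t$ has density $\varphi_t$. Also, $g_t=g_{t-1}-\xi_ts_t$ with $\xi_t\ge0$ and $E[\xi_t]\le1$, and $\Pr[g_t\ne g_{t-1}]\le G/(\sqrt{2\pi}\,\sigma)$.*

**Lemma 4.** *Points and probabilities satisfying (5) can be computed deterministically from $g,Z_1,\dots,Z_J$. This takes $\tilde O(nJ)$ oracle calls, $\tilde O(n)$ evaluations of $\Psi$ and $\nabla\Psi$, and polynomial additional time.*

Our main result is the following.

**Theorem 1.** *Let $\Psi$ be a $(\Delta,c)$-potential, and let $0<\epsilon\le1$. On any state sequence, FCL($\epsilon$) has these properties.*

*(a) For every $T$, $\;E[\mathrm{regret}]\le(1+\epsilon)(\Delta+cT/2)$.*

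*(b) For every $t$, $\;E|d_{t+1}-d_t|\le5w\sqrt{c/(\epsilon\Delta)}$.*

*(c) Each period after the first is active with probability at most $Gw/(\epsilon\Delta)$. Only active periods change the decision or call the oracle. Each makes $\tilde O(nJ)$ calls, where $J=\lceil4r^2G^4w^2/(\epsilon^3c^2\Delta^2)\rceil$.*

Replacing $\Psi(y)$ by $\Psi(\gamma y)/\gamma$ changes $(\Delta,c)$ to $(\Delta/\gamma,\gamma c)$. This leaves $r$, $J$ and $\rho=\sqrt{2c\Delta}$ unchanged. If $T$ is known, we scale so that $\Delta=cT/2$. In expectation, we then have
$$\text{regret}\le(1+\epsilon)\rho\sqrt T,\qquad \sum_{t<T}|d_{t+1}-d_t|\le5w\sqrt{2T/\epsilon},\qquad \text{active periods}\le1+\frac{2Gw\sqrt T}{\epsilon\rho}.$$

An active period costs polynomially many oracle calls, where FLL makes one. The total still grows only as $\sqrt T\log T$. Once $T$ exceeds a polynomial in the other parameters, FCL averages less than one call per period.

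### 2.4 A competitive version

The same algorithm gives a multiplicative guarantee if $\mu$ and $\delta$ are made smaller.

**Theorem 2.** *For every 0/1 problem, horizon $T$ and $0<\eta\le1$, a version of FCL running in time polynomial in $n$, $T$ and $1/\eta$ has*
$$E[\mathrm{cost}]\le(1+\eta)\,M(s_{1:T})\cdot s_{1:T}+\frac{4m\ell}{\eta}+6 .$$
*On each period after the first, it changes at most $10m^{3/2}\eta$ coordinates in expectation, and it is active with probability at most $\eta\sqrt{2n/\ell}$.*

For the same ratio, the additive term in Theorem 2 of [13] is $O(mn\log n/\eta)$. The smaller term was known for Component Hedge [14], but without a bound on movement.

## 3 Applications

For 0/1 problems, suppose each changed coordinate costs $\lambda\ge0$.

**Corollary 1.** *Run FCL(1) with the potential (2) and $\eta=\sqrt{\ell/((1+\lambda\sqrt m)T)}$. Then*
$$E\Big[\mathrm{regret}+\lambda\sum_{t<T}|d_{t+1}-d_t|_1\Big]\le12\,m\sqrt{(1+\lambda\sqrt m)\,\ell\,T}.$$
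*In expectation there are at most $1+\sqrt{2nT}$ active periods and $\tilde O(n^{3.5}\sqrt T)$ oracle calls. For $\lambda=0$, the expected regret is at most $3m\sqrt{\ell T}$, the expected number of changed coordinates is at most $10m^{3/2}\sqrt{\ell T}$, and the expected number of switches is at most $8m\sqrt{\ell T}$.*

This covers the two opening examples. It also covers spanning trees, common bases of two matroids, and any other family with a linear optimization oracle.

For real-valued decisions in a ball of radius $r$, one may use
$$\Psi(y)=\max_{|x|\le r}\Big\{x\cdot y+\frac{r^2-|x|^2}{2\eta}\Big\},$$
which has $\Delta=r^2/(2\eta)$ and $c=\eta G^2$. The regret is then $(1+\epsilon)rG\sqrt T$, matching gradient descent [22] up to the factor $1+\epsilon$. Here every decision is an oracle answer, and $\mathcal D$ need not be convex. For symmetric problems, regularizers within a constant of the minimax rate always exist, though they may be expensive to compute [9].

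### 3.1 Optimality

No algorithm, efficient or not, improves Corollary 1 by more than a constant factor for all decision sets.

**Theorem 3.** *There are absolute constants $m_0,\kappa,C>0$ such that, for all $m_0\le m\le n$, some 0/1 problem has the following property. For every $\lambda\ge0$, every $T\ge Cm\ell(1+\lambda\sqrt m)$ and every randomized algorithm, some state sequence forces*
$$E\Big[\mathrm{regret}+\lambda\sum_{t<T}|d_{t+1}-d_t|_1\Big]\ge\kappa\,m\sqrt{(1+\lambda\sqrt m)\,\ell\,T}.$$

Take $\lambda$ to be a large constant times $1/\sqrt m$. It follows that any algorithm with regret $O(m\sqrt{\ell T})$ must change $\Omega(m^{3/2}\sqrt{\ell T})$ coordinates on some sequence.

## 4 Conclusions and Open Problems

In the analysis of [13], a single perturbation both limits the regret and keeps the decision in place. Here a potential does the first job and Gaussian noise does the second. The correction joins them, and the offline oracle is all that is needed to compute it.

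Three questions remain. First, our polynomial number of calls per active period is large, and we do not know how far it can be reduced. Second, Theorem 3 is a worst case over decision sets, and particular sets may allow less movement. Third, one may count switches rather than changed coordinates. At optimal regret, our lower bound then forces about $\sqrt{m\ell T}$ switches, while FCL makes $O(\min\{\sqrt{nT},m\sqrt{\ell T}\})$. Can a polynomial-time algorithm close this gap using only the oracle?

## A Analysis

The minimum in (4) splits the total into one part seen by the oracle and one part seen by the potential. When a new state arrives, we could give all of it to the potential, at a second-order price of $c'/2$. The best split does at least as well. This one comparison bounds both the regret and the amount by which the old leader falls behind.

### A.1 The corrected leader

*Proof of Lemma 1.* Write $x=X(z)$ and $a=h(z)-d\cdot z$. For any vector $u$,
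$$h(z+u)+h(z-u)\ge d\cdot(z+u)+x\cdot(z-u)=2h(z)-a+(d-x)\cdot u .$$
The same holds with $-u$ in place of $u$, so
$$|(d-x)\cdot u|\le h(z+u)+h(z-u)-2h(z)+a.\tag{6}$$

Take $u=\tau Z'$, where $Z'$ is a standard Gaussian vector independent of $(Z,d)$. The left side of (6) has expectation $\tau\sqrt{2/\pi}\,E|d-x|$. Both $z+u$ and $z-u$ are distributed as $\theta+\sigma'Z$, where $\sigma'=\sqrt{\sigma^2+\tau^2}$. Since $h$ is subadditive and positively homogeneous,
$$E[h(\theta+\sigma'Z)]-E[h(\theta+\sigma Z)]\le(\sigma'-\sigma)w\le\frac{\tau^2w}{2\sigma}.$$
Hence $\sqrt{2/\pi}\,E|d-x|\le\tau w/\sigma+\alpha/\tau$ for every $\tau>0$. The infimum of the right side is $2\sqrt{w\alpha/\sigma}$. ∎

*Proof of Lemma 2.* Let $\theta=\theta(g)$ and $\theta'=\theta(g')$. Optimality in (4) gives $\nabla\Phi(\theta)=\nabla\Psi_\mu(g-\theta)$. Call this vector $x$. By the optimality of $\theta'$ and by (1),
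$$\Phi(\theta')+\Psi_\mu(g'-\theta')\le\Phi(\theta)+\Psi_\mu(g'-\theta)\le\Phi(\theta)+\Psi_\mu(g-\theta)+x\cdot(g'-g)+\tfrac{c'}2\xi^2 .$$
By convexity,
$$\Psi_\mu(g'-\theta')\ge\Psi_\mu(g-\theta)+x\cdot(g'-g)-x\cdot(\theta'-\theta).$$
Subtracting gives
$$\Phi(\theta')-\Phi(\theta)-x\cdot(\theta'-\theta)\le\tfrac{c'}2\xi^2 .$$
The left side equals $E[h(z)-d\cdot z]$ for $z=\theta'+\sigma Z$ and $d=X(\theta+\sigma Z)$. Now apply Lemma 1. ∎

### A.2 Laziness and computation

*Proof of Lemma 3.* If $s_t=0$, nothing moves, and we take $\xi_t=0$. Otherwise, suppose inductively that $g_{t-1}$ has density $\varphi_{t-1}$. The reflection preserves volume and exchanges $\varphi_{t-1}$ with $\varphi_t$.

The mass that stays has density $\min\{\varphi_{t-1},\varphi_t\}$. The mass that moves has density $(\varphi_{t-1}-\varphi_t)_+$ before reflection and $(\varphi_t-\varphi_{t-1})_+$ after it. So $g_t$ has density $\varphi_t$.

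The probability of moving is the total variation distance between the two Gaussians, which is at most $|s_t|/(\sqrt{2\pi}\sigma)$. Only points on the $y_{t-1}$ side of the hyperplane move, and they move in the direction $y_t-y_{t-1}=-s_t$. Thus $\xi_t\ge0$. Finally, $E[g_t-g_{t-1}]=-s_t$ gives $E[\xi_t]=1$. ∎

*Proof of Lemma 4.* We use Vaidya's cutting-plane method [21]. It is deterministic and runs in polynomial time. Suppose a convex function on a box of side $a$ is given by values and by subgradients of norm at most $L$. The method queries $O(n\log(2+naL/\delta))$ points of the box, and the best of them is within $\delta/2$ of the minimum over the box.

Run it on $f_g$ over $Q_g$, with $a=4r/\mu+2G$ and $L=2r+\mu a\sqrt n$. A query at $\theta_k$ takes $J$ oracle calls. It yields the tangent plane
$$l_k(\theta)=\frac1J\sum_jX(\theta_k+\sigma Z_j)\cdot(\theta+\sigma Z_j)+\Psi_\mu(g-\theta_k)-\nabla\Psi_\mu(g-\theta_k)\cdot(\theta-\theta_k).$$
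The convex function $\max_kl_k$ is consistent with every answer the method received. So the guarantee applies to that function as well:
$$\min_{Q_g}\max_kl_k\ge\min_kf_g(\theta_k)-\delta/2\ge F(g)-\delta/2 .$$
By linear programming duality, we can compute probabilities $p_k$ with $\sum_kp_kl_k\ge F(g)-\delta$ on $Q_g$. The last two terms of each $l_k$ add up to at most $\Psi_\mu(g-\theta)$, by convexity. This gives (5). ∎

### A.3 FCL

*Proof of Theorem 1.* We have $c'\le(1+\epsilon/2)c\le3c/2$. The path $g_0,g_1,\dots$ is independent of $Z_1,\dots,Z_J$ and $j^*$. Given the path and these variables, $d_t$ is distributed as in step 2 with $g=g_{t-1}$, whether or not period $t$ is active. Averaging over $j^*$, its mean is $\bar v=\frac1J\sum_jv_j$.

Let $\hat\theta$ minimize $f_g$, and put
$$\hat y=g-\hat\theta,\qquad \hat x=\nabla\Psi_\mu(\hat y)=\nabla\Psi(\hat y)+\mu\hat y .$$
By optimality, $\hat x$ is a subgradient of an $r$-Lipschitz function. Since also $|\nabla\Psi|\le r$, we get $|\hat y|\le2r/\mu$. In the same way, $|g-\theta(g)|\le2r/\mu$. So $Q_g$ contains $\theta(g)$, and it contains $\hat\theta+\xi s$ for all $s\in S$ and $|\xi|\le1$.

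**Part (a).** Apply (5) at $\theta=\hat\theta+\xi s$. Using $v_j\cdot(\hat\theta+\sigma Z_j)\le h(\hat\theta+\sigma Z_j)$ and (1), we get
$$F(g)+\xi(\bar v-\hat x)\cdot s+\tfrac{c'}2\xi^2\ge F(g)-\delta .$$
The choices $\xi=\pm\sqrt{2\delta/c'}$ lie in $[-1,1]$, and they give
$$|(\bar v-\hat x)\cdot s|\le\sqrt{2c'\delta}.\tag{7}$$
Next, trying $\hat\theta$ in the minimum that defines $F(g-s)$ gives
$$F(g-s)-F(g)\le\Psi_\mu(\hat y-s)-\Psi_\mu(\hat y)\le-\hat x\cdot s+c'/2.\tag{8}$$

Define $P(y)=E[F(y+\sigma Z)]$, where $Z$ is independent of the $Z_j$ and the expectation is over all of them. By Lemma 3, $g_{t-1}$ has density $\varphi_{t-1}$, so $g_{t-1}-s_t$ has density $\varphi_t$. Therefore (7) and (8) give
$$E[d_t\cdot s_t]\le P(y_{t-1})-P(y_t)+c'/2+\sqrt{2c'\delta}.\tag{9}$$

We now bound $P$. For any fixed $d\in\mathcal D$, the inequalities $h(u)\ge d\cdot u$ and $\Psi\ge h$ give
$$F(g)\ge d\cdot\Big(g+\frac\sigma J\sum_jZ_j\Big)+\frac\mu2|\hat y|^2 .$$
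On the other hand, $F(g)\le f_g(g)$. Take $g=y+\sigma Z$ and $d=X(y)$, and take expectations. Since $Z+Z_j$ is distributed as $\sqrt2Z$,
$$h(y)+\frac\mu2E|\hat y|^2\ \le\ P(y)\ \le\ h(y)+\sqrt2\,\sigma w+\Delta\ =\ h(y)+(1+\epsilon)\Delta.\tag{10}$$
Summing (9) and using (10) at $0$ and at $y_T$,
$$E[\text{regret}]\le(1+\epsilon)\Delta+T\big(c'/2+\sqrt{2c'\delta}\big).$$
Finally, $c'/2\le c/2+\epsilon c/4$ and $\sqrt{2c'\delta}\le\sqrt{3c\delta}\le\epsilon c/4$. This proves (a).

**Part (b).** Condition on the whole path of the $g_t$. We first show that the decision $d$ made from a point $g$ is close to the idealized decision $X(z)$, where $z=\theta(g)+\sigma Z_{j^*}$.

Averaging over $j^*$ and $k$, and applying (5) at $\theta(g)$,
$$E[h(z)-d\cdot z]\le E\big[f_g(\theta(g))-F(g)\big]+\delta .$$
The function $f_g$ is $\mu$-strongly convex. One of its subgradients at $\theta(g)$ is
$$\zeta=\frac1J\sum_jX(\theta(g)+\sigma Z_j)-\nabla\Psi_\mu(g-\theta(g)).$$
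Hence $f_g(\theta(g))-F(g)\le|\zeta|^2/(2\mu)$.

The point $\theta(g)$ does not depend on the $Z_j$. By optimality in (4), $\zeta$ is an average of $J$ independent vectors of norm at most $r$, minus their mean. So $E|\zeta|^2\le r^2/J$, and
$$E[h(z)-d\cdot z]\le\frac{r^2}{2\mu J}+\delta\le\frac{c\sigma^2}{G^2}.$$
Since $Z_{j^*}$ is a standard Gaussian vector, Lemma 1 gives
$$E|d-X(z)|\le\frac{\sqrt{2\pi}\,\sigma}{G}\sqrt{\frac{cw}\sigma}.\tag{11}$$

If $g_t=g_{t-1}$, then $d_{t+1}=d_t$. Otherwise, we pass from $d_t$ to $d_{t+1}$ through the two idealized decisions, using (11) twice and Lemma 2 once. Removing the conditioning and applying Lemma 3,
$$E|d_{t+1}-d_t|\le E[\xi_t]\sqrt{\frac{\pi wc'}\sigma}+2\Pr[g_t\ne g_{t-1}]\,\frac{\sqrt{2\pi}\,\sigma}G\sqrt{\frac{cw}\sigma}\le\Big(\sqrt{3\pi/2}+2\Big)\sqrt{\frac{cw}\sigma}.$$
Substituting the value of $\sigma$, and noting that $2^{1/4}(\sqrt{3\pi/2}+2)<5$, proves (b).

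**Part (c)** follows from Lemmas 3 and 4 by substituting the parameters. ∎

Parts (b) and (c) remain true if $\mu$ and $\delta$ are decreased, provided $J$ is recomputed from its formula in Section 2.3.

### A.4 0/1 problems

We first verify (3). Let $d$ have at most $m$ ones. The arithmetic–geometric mean inequality, applied to $m$ numbers, gives
$$1+\frac1m\sum_ie^{\eta y_i}\ge\frac1m\Big(m-|d|_1+\sum_{i:\,d_i=1}e^{\eta y_i}\Big)\ge e^{\eta\,d\cdot y/m}.$$
So $\Psi\ge h$. Clearly $\Psi(0)=m\ell/\eta$.

Let $\nu$ be the distribution on $\{0,1,\dots,n\}$ with weights proportional to $m,e^{\eta y_1},\dots,e^{\eta y_n}$. View a state $s$ as a function on this set with value 0 at index 0. Then $\nabla\Psi(y)=m(\nu_1,\dots,\nu_n)$, so we may take $r=m$. The second derivative of $\Psi$ along $s$ is $m\eta\,\mathrm{Var}_\nu(s)\le m\eta$, which gives (1).

For the width, Jensen's inequality gives, for every $\eta>0$,
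$$E[h(Z)]\le E[\Psi(Z)]\le\frac m\eta\ln\Big(1+\frac nme^{\eta^2/2}\Big)\le\frac m\eta\Big(\ell+\frac{\eta^2}2\Big).$$
At $\eta=\sqrt{2\ell}$ this is $m\sqrt{2\ell}$.

*Proof of Corollary 1.* With $\epsilon=1$ and the values (3), Theorem 1 gives:

- expected regret at most $2m\ell/\eta+m\eta T$;
- $E|d_{t+1}-d_t|\le5\sqrt2\,m\eta$;
- probability at most $\eta\sqrt{2n/\ell}$ that a given period after the first is active, with $J=\lceil8n^2/\ell\rceil$.

Two decisions differ in at most $2m$ coordinates, so $|d-d'|_1\le\sqrt{2m}\,|d-d'|$. Hence $E|d_{t+1}-d_t|_1\le10m^{3/2}\eta$. Also, each switch moves a Euclidean distance of at least 1. Substituting $\eta$ proves all the claims. ∎

*Proof of Theorem 2.* Run FCL(1) with the potential (2). Decrease $\mu$ and $\delta$ if necessary so that
$$\mu\le\min\Big\{\frac1{nT},\frac1{\Delta nT^2}\Big\},\qquad\delta\le\frac1{3cT^2},$$
and recompute $J$. The bounds on movement and on active periods follow as in the previous proof.

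For $s\in[0,1]^n$, the inequalities $\ln u\le u-1$ and $e^{-u}\le1-u+u^2/2$ (for $u\ge0$) give
$$\Psi(y-s)-\Psi(y)=\frac m\eta\ln E_\nu[e^{-\eta s}]\le-\Big(1-\frac\eta2\Big)\nabla\Psi(y)\cdot s .$$
Since $\nabla\Psi(\hat y)=\hat x-\mu\hat y$, we may replace (8) by
$$F(g-s)-F(g)\le-\Big(1-\frac\eta2\Big)\hat x\cdot s+\frac\eta2\mu|\hat y|\sqrt n+\frac{\mu n}2 .$$
By (10), $E[\mu|\hat y|]\le2\sqrt{\mu\Delta}$. So each of the last two terms has expectation at most $1/T$, and the error in (7) is also at most $1/T$. Summing as before,
$$\Big(1-\frac\eta2\Big)E[\text{cost}]\le M(s_{1:T})\cdot s_{1:T}+2\Delta+3 .$$
The theorem follows from $1/(1-\eta/2)\le1+\eta\le2$. ∎

### A.5 The lower bound

We construct decisions that are far apart, together with many states on which all decisions have nearly the same cost. The adversary then repeats states with random signs in blocks, as in the lower bounds of [3].

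*Proof of Theorem 3.* Put
$$b=\lfloor m/32\rfloor,\qquad q=\lfloor n/(2b)\rfloor\ge16,\qquad k=\Big\lfloor\frac b4\log_2q\Big\rfloor .$$
Then $b=\Theta(m)$ and $k=\Theta(m\ell)$. We take $m_0$ large enough for the estimates below.

Identify a word in $\{1,\dots,q\}^b$ with a vector in $\{0,1\}^{bq}$ having one 1 in each of $b$ groups. Call two words *close* if they agree in more than $b/2$ places. The fraction of words close to a given word is at most $2^bq^{-b/2}\le q^{-b/4}\le2^{-k}$. In particular, a greedy choice gives $2^k$ words, no two of them close.

**The states.** Draw $a_1,\dots,a_k$ independently and uniformly from $\{-1,1\}^{bq}$. Call a word $u$ *good* if
$$\sqrt b/30\le|a_i\cdot u|\le3\sqrt b\quad\text{for all } i.$$
Its *pattern* is the vector of signs of the numbers $a_i\cdot u$. The central limit theorem gives two estimates for each $i$, when $b$ is large.

- A fixed word satisfies the displayed condition with probability at least $0.95$. The Gaussian limit exceeds $0.97$.
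- If $u$ and $u'$ are not close, then $(a_i\cdot u)(a_i\cdot u')>0$ with probability at most $0.7$. Indeed, their correlation $\varrho$ lies in $[0,1/2]$, and the Gaussian probability is $\frac12+\frac1\pi\arcsin\varrho\le\frac23$. The convergence is uniform on this compact range.

Let $N_1$ be the number of good words. Let $N_2$ be the number of ordered pairs of good words with equal patterns, and let $N_3$ be the number of distinct patterns of good words. Cauchy–Schwarz gives $N_1\le\sqrt{N_2N_3}$, and a second application gives $(EN_1)^2\le EN_2\cdot EN_3$. By the estimates above,
$$EN_1\ge q^b\,0.95^k,\qquad EN_2\le q^{2b}\big(0.7^k+2^{-k}\big).$$
So $EN_3\ge\frac12(0.95^2/0.7)^k\ge1.25^k$ for large $k$. Fix vectors $a_i$ for which $N_3\ge1.25^k$.

Let $K=\lfloor k/25\rfloor$. Sauer's lemma [18] states that a subset of $\{-1,1\}^k$ with more than $\sum_{i<K}\binom ki$ elements takes all $2^K$ values on some $K$ coordinates. This sum is at most $(25e)^{k/25}<1.25^k$. After renumbering, every $\omega\in\{-1,1\}^K$ is therefore the pattern on $a_1,\dots,a_K$ of some good word $u_\omega$.

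**The decisions.** Choose words $u'_\omega$, no two of them close. Let $\mathcal D$ consist of the concatenations $d_\omega=(u_\omega,u'_\omega)$. Pad these vectors and the $a_i$ with zeros to length $n$. Every decision has exactly $2b\le m$ ones, and distinct decisions differ in at least $b$ coordinates. Moreover,
$$\sqrt b/30\le\omega_i\,(a_i\cdot d_\omega)\le3\sqrt b\qquad(i\le K).$$

**The sequence.** Let $B=1+\lfloor\lambda\sqrt b/3\rfloor$ and $N=\lfloor T/(KB)\rfloor$. For a suitable $C$, we have $N\ge1$. For each $i\le K$, use $N$ blocks of $B$ periods. In each such block, draw a fresh uniform sign $\chi$ and repeat the state $(\mathbf 1+\chi a_i)/2\in[0,1]^n$. On any remaining periods, use the zero state. Within a block, decision $d$ costs $b+\chi\,a_i\cdot d/2$ per period.

The algorithm's first decision in a block is independent of $\chi$, so keeping it would cost $bB$ in expectation. Changing decisions within the block saves at most $3\sqrt b\,(B-1)\le\lambda b$, and any change costs at least $\lambda b$. Hence the algorithm's expected cost, including movement, is at least $bBKN$.

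Let $W_i$ be the sum of the $N$ signs used with $a_i$. Khintchine's inequality gives $E|W_i|\ge\sqrt{N/2}$. In hindsight, choose each $\omega_i$ to have the sign opposite to $W_i$. The cost of $d_\omega$ is then at most
$$bBKN-\frac{B\sqrt b}{60}\sum_{i\le K}|W_i| .$$
Since $N\ge T/(2KB)$, the expected regret plus movement is at least
$$\frac{BK\sqrt b}{60}\sqrt{\frac N2}\ \ge\ \frac1{120}\sqrt{bKBT}\ =\ \Omega\Big(m\sqrt{(1+\lambda\sqrt m)\,\ell\,T}\Big).$$
Some fixed choice of the signs does at least as well as this average. ∎
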